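# Logarithmic Generalization Bounds for Parameterized Quantum Models with Full Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum Fisher information matrix is often used to measure the complexity of a quantum learning model. For models with $d$ parameters whose Fisher determinant is bounded below, Khanal and Rivas propose a generalization rate of order $\sqrt{d/N}$ from $N$ samples. We ask how far the choice of circuit can improve this rate. We show that $d$ rotations separated by fixed Haar-random gates on $n\ge 20\log_2 d$ qubits have Fisher matrix close to the identity at every parameter. Their generalization gap is nevertheless $O(\sqrt{n\log d/N})$. This holds simultaneously for all encodings, readouts, data distributions and Pauli noise, even when these are chosen after the circuit is drawn. Hence $O(\log^2 d)$ samples can suffice at effective dimension $d$. For efficiently preparable encodings the bound improves to $O(\sqrt{n/N})$, which gives $O(\log d)$ samples. A matching lower bound shows that no circuit with a well-conditioned Fisher matrix does better.

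## 1 Introduction

A parameterized quantum model is trained on finitely many examples and then applied to new ones. Generalization bounds say how many examples make the training error reliable. Because one trainable circuit is often reused with different encodings and measurements, it is useful to have bounds that depend on that circuit alone.

The standard bounds of this kind count parameters. Covering arguments give a gap of $O(\sqrt{d\log d/N})$ for $d$ trainable gates [2]; see also [3, 4]. Effective dimensions replace $d$ by a function of a Fisher spectrum [5, 6]. Recent PAC-Bayesian bounds use a Fisher log-determinant together with the distance from initialization [7], or norms of the learned channels [8]. Information-theoretic bounds depend on the encoding, and can require order $2^n$ samples on $n$ qubits [9]. Khanal and Rivas [1] assume that the quantum Fisher information matrix (QFIM) satisfies $\sqrt{\det F(\theta)}\ge m$ throughout the parameter space. They state a complexity term $12\sqrt{\pi d}\,e^{C'/d}/\sqrt N$, where $C'$ involves $m$, the parameter volume and a gradient bound, and they read it as $\sqrt d$ scaling. We use this as a benchmark and do not rely on its derivation, whose volume comparison bounds a covering number from below rather than above.

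Two other lines of work are closest to ours. Aaronson [10] showed that $O(n)$ samples suffice when the hypothesis is an $n$-qubit state and the data only select a measurement. Jerbi et al. [11] call such models *flipped*, and show that flipping an ordinary model can cost an exponential factor in the norm of the observable. Barren-plateau results [12, 13] show that, for a given input and observable, the output of a random circuit concentrates at typical parameters. Neither line of work controls the best parameter when inputs and observables are adapted to the circuit.

This work gives that control for circuits with Haar-random fixed gates. On $O(\log d)$ qubits, these circuits satisfy the Fisher hypothesis of [1] with nearly the largest possible $m^{1/d}$, and they generalize from $O(\log^2 d)$ samples. The earlier bounds known to us that are uniform over encodings, readouts and parameters require at least order $d$ samples for them. We also prove that order $\log d$ samples are necessary for every circuit with $m^{1/d}$ bounded below. This is attained for the angle encodings used in [1].

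Sections 2 and 3 fix the setting. Section 4 states the bounds, Section 5 discusses them, and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminary Definitions

The letters $c,C$ denote positive absolute constants that may change between occurrences. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$.

### 2.1 Supervised Learning

Let the loss take values in $[0,1]$ and be $1$-Lipschitz in the prediction. Write $R(\theta)$ for the expected risk of $f_\theta$ and $\hat R_N(\theta)$ for its empirical risk on $N$ i.i.d. samples. The *generalization gap* is $\mathbb E\sup_\theta(R(\theta)-\hat R_N(\theta))$. With independent uniform signs $\sigma_i$, the empirical Rademacher complexity is

$$\hat{\mathcal R}_N=\frac1N\,\mathbb E_\sigma\sup_\theta\sum_{i=1}^N\sigma_if_\theta(x_i).$$

By symmetrization and contraction [16], the gap is at most $2\mathbb E\hat{\mathcal R}_N$. Moreover, with probability at least $1-\delta$, every $\theta$ satisfies

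$$R(\theta)\le\hat R_N(\theta)+2\hat{\mathcal R}_N+3\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{1}$$

### 2.2 Quantum Machine Learning

**Circuit.** Let $D=2^n$, let $Z$ be the Pauli operator on the first qubit, and let $V_1,\dots,V_d$ be fixed unitaries. For $\theta\in\Theta=[-2\pi,2\pi]^d$ put

$$U_\theta=e^{-i\theta_dZ/2}V_d\cdots e^{-i\theta_1Z/2}V_1.\tag{2}$$

Every circuit of fixed gates and independently parameterized Pauli rotations has this form, up to a final fixed gate.

**Encoding and readout.** An encoding assigns an $n$-qubit state $\rho_x$ to each input $x$. A readout assigns a Hermitian $O_x$ with $\|O_x\|\le1$. The model is

$$f_\theta(x)=\operatorname{tr}(O_xU_\theta\rho_xU_\theta^*).$$

A fixed observable is a special case.

A set $\mathcal S$ of unit vectors is *simple* if it contains a $1/D$-net of itself with at most $e^{\sqrt D}$ elements. For large $n$, the states prepared by at most $D^{1/3}$ two-qubit gates form a simple set, since discretizing the gates gives a net of size $\exp(O(nD^{1/3}))$. This set contains all product states.

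**Noise.** Arbitrary channels before and after the circuit can be absorbed into $\rho_x$ and $O_x$. Between consecutive gates we allow *Pauli noise*: random Pauli strings with any joint law that does not depend on $x$ or $\theta$. This includes local and global depolarizing noise. Global depolarizing noise multiplies $f_\theta$ by a factor $\eta\in(0,1]$, up to a term independent of $\theta$. This is the rescaling assumed in [1].

## 3 Fisher Information and Effective Dimension

For a pure input $\phi$ and $\psi=U_\theta\phi$, the QFIM is

$$F_\phi(\theta)_{jk}=4\operatorname{Re}\big[\langle\partial_j\psi,\partial_k\psi\rangle-\langle\partial_j\psi,\psi\rangle\langle\psi,\partial_k\psi\rangle\big].$$

The vectors $\xi_j=2\partial_j\psi=U_{\theta+\pi e_j}\phi$ are themselves output states. For real $a$,

$$a^{\mathsf T}F_\phi(\theta)a=\min_{z\in\mathbb C}\Big\|\sum_ja_j\xi_j-z\psi\Big\|^2.\tag{3}$$

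The diagonal entries are at most one, so $\det F_\phi\le1$, with equality exactly when $F_\phi=I$. In that case the rank and the participation ratio, two of the effective dimensions used in [1], both equal $d$. Global depolarizing noise multiplies the QFIM by the scalar $\eta^2/(\eta+2(1-\eta)/D)$ and changes neither.

## 4 Generalization Bound

Our main result is proved in Appendices A–D.

**Theorem 4.1 (Generalization Bound for Random Circuits).** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $2\le d\le2^{n/20}$ and $\varepsilon=2^{-n/20}$. Fix a simple set $\mathcal S$, and draw $V_1,\dots,V_d$ independently from Haar measure. With probability at least $1-\exp(-2^{n/2})$, all of the following hold.*

- **(a) Full Fisher information.** *For every $\phi\in\mathcal S$ and $\theta\in\Theta$,*
$$(1-\varepsilon)I\preceq F_\phi(\theta)\preceq(1+\varepsilon)I.$$
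*The $2^d$ states $U_\theta\phi$ with $\theta\in\{0,\pi\}^d$ have pairwise overlaps of modulus at most $\varepsilon$.*

- **(b) Arbitrary encodings.** *For every encoding, readout and Pauli noise, every $N$, and all $x_1,\dots,x_N$,*
$$\hat{\mathcal R}_N\le C\sqrt{\frac{n\log d}{N}}.$$

- **(c) Simple encodings.** *If, in addition, each $\rho_x$ is a mixture of states in $\mathcal S$, then*
$$\hat{\mathcal R}_N\le C\sqrt{\frac nN}.$$

Take $n=\max\{n_0,\lceil20\log_2d\rceil\}$. The circuit then has $\operatorname{poly}(d)$ two-qubit gates, and (1) becomes

$$R(\theta)\le\hat R_N(\theta)+\frac{C\log d}{\sqrt N}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

The next theorem, proved in Appendix E, limits any further improvement.

**Theorem 4.2 (Lower Bound from the Fisher Determinant).** *Consider any circuit (2). Suppose that $\sqrt{\det F_\phi(\theta)}\ge m$ at one input $\phi$ and one parameter $\theta$, where $m^{2/d}\ge16/d$. Use the encoding $\rho_x=\phi\phi^*$ and the loss $(1-yf)/2$. There are a readout and a data distribution for which the generalization gap under global depolarizing noise is, for every $N$, at least*

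$$\frac{\eta\,m^{2/d}}{16}\min\Big\{1,\sqrt{\lfloor\log_2d\rfloor/N}\Big\}.$$

The same proof shows that the factor $n$ in Theorem 4.1(c) is optimal when $d\ge n$.

To combine the two theorems, call a circuit *admissible* if $\sqrt{\det F_{|0^n\rangle}(\theta)}\ge2^{-d}$ on all of $\Theta$. For each admissible circuit, take the largest gap over encodings, readouts, losses and distributions, under global depolarizing noise. Let $\Gamma_{\rm all}$ be the infimum of this quantity over admissible circuits on any number of qubits. Define $\Gamma_{\rm prod}$ in the same way with product-state encodings.

**Corollary 4.3 (Best Rate Under the Fisher Hypothesis).** *For $d\ge64$ and $N\ge\log d$,*

$$c\eta\sqrt{\frac{\log d}N}\le\Gamma_{\rm prod}\le C\eta\sqrt{\frac{\log d}N},\qquad\Gamma_{\rm prod}\le\Gamma_{\rm all}\le C\eta\,\frac{\log d}{\sqrt N}.$$

*Proof.* The lower bound is Theorem 4.2 with $m^{2/d}=1/4$. For the upper bounds, apply Theorem 4.1 with the above $n$ and with $\mathcal S$ the product states. Global depolarizing noise multiplies $\hat{\mathcal R}_N$ by $\eta$. ∎

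## 5 Discussion

A small number of qubits does not explain Theorem 4.1. Consider rotations about all $d=2^k-1$ nontrivial $Z$-strings on $k$ qubits. Their QFIM on $|+\rangle^{\otimes k}$ is the identity, and they realize every diagonal unitary up to phase. With inputs $(|0\rangle+|x\rangle)/\sqrt2$ and readouts $|0\rangle\langle x|+|x\rangle\langle0|$, they fit any $d$ binary labels exactly. Thus circuits on $O(\log d)$ qubits with almost the same QFIM can have worst-case capacities $\Omega(d)$ and $O(\log^2d)$. A cover of the unitaries cannot prove the theorem either, because part (a) exhibits $2^d$ well-separated ones.

The proof rests on two facts. First, in a dual sense, any input and readout extract no more about $\theta$ than a bounded observable on two copies of a product state that records the angles. Second, the output differs appreciably from its baseline $\operatorname{tr}O_x/D$ only on $D^2$ parameter balls of radius $O(\sqrt n)$. On each ball the product states lie close to a subspace of dimension $\exp(O(n\log d))$. A matrix form of Aaronson's bound then applies.

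The second fact extends randomization by independent unitaries [14] to long products that share only $d$ random factors. For the first, we freeze a few trajectories of the circuit and resample the rest. This step uses Maurey's empirical method [19] and resembles Unruh's presampling of random oracles [15].

The results have the following limits:

- For arbitrary encodings, a factor $\sqrt{\log d}$ remains between our upper and lower bounds.
- The constants and the exponent $1/20$ are not optimized.
- The fixed gates are global, so the theorem does not cover shallow hardware-efficient circuits.
- The model excludes data re-uploading between trainable gates, and readouts acting on an external quantum register entangled with the input.

## 6 Conclusions

A lower bound on the Fisher determinant is compatible with exponentially fewer samples than parameters. For product encodings, the best worst-case rate that a circuit satisfying this hypothesis can achieve is $\sqrt{\log d/N}$, up to constants. The same circuit achieves $(\log d)/\sqrt N$ for all encodings. Equivalently, a model can have maximal effective dimension everywhere and still be unable to fit more than $O(\log^2d)$ random labels with constant margin.

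## Appendix A: Parameter Space Geometry

### A.1 Conventions and Tools

In Appendices A–D, $n$ is large and the circuit is noiseless until the final step. Set

$$\varepsilon=D^{-1/20},\qquad P=\lceil D^{2/3}\rceil,\qquad\lambda=3\sqrt{d/P},$$

and let $K$ be the least multiple of $P$ with $K\ge D/\varepsilon^2$. An event is *likely* if it has probability at least $1-e^{-P}$.

Let $\Lambda$ be the grid $(4\pi/D)\mathbb Z^d$ modulo $4\pi$, so that $|\Lambda|=D^d$. A *measure* means a real signed measure $\nu$ on $\Lambda$ with $\sum_\theta|\nu(\theta)|\le1$. For an input $\phi$, let $\psi_j(\theta)$ be the state after the $j$th rotation, with $\psi_0=\phi$. Put

$$\Phi(\phi,\nu)=\sum_\theta\nu(\theta)\,\psi_d(\theta)\psi_d(\theta)^*,\qquad\rho_j=\sum_\theta|\nu(\theta)|\,\psi_j(\theta)\psi_j(\theta)^*.$$

Write $H_j=V_j^*ZV_j$ and $v(t)=(\cos\frac t2,\sin\frac t2)\in\mathbb C^2$. Let $J_j=[\,V_j,\ -iZV_j\,]$, viewed as a map $\mathbb C^D\otimes\mathbb C^2\to\mathbb C^D$. With $Y$ the Pauli matrix,

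$$\psi_j(\theta)=J_j\big(\psi_{j-1}(\theta)\otimes v(\theta_j)\big),\qquad J_j^*J_j=I+H_j\otimes Y,\qquad\langle v(t),Yv(t)\rangle=0.\tag{4}$$

We use three published facts.

**(T1)** [17, Corollary 17] Let $h$ be a function of independent Haar unitaries, each of dimension at least $M$. If $h$ is $L$-Lipschitz for the $\ell_2$-sum of Frobenius distances, then $\Pr[h\ge\mathbb Eh+t]\le e^{-Mt^2/(12L^2)}$.

**(T2)** [18, Theorem 4.1.1] For Hermitian contractions $A_i$ on $\mathbb C^M$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_{i\le N}g_iA_i\|\le\sqrt{2N\log(2M)}$. By trace-norm duality, any random vector $u=u(g)$ in the unit ball of $\mathbb C^M$ therefore satisfies

$$\sum_{i\le N}\big\|\mathbb E[g_i\,uu^*]\big\|_1\le\sqrt{2N\log(2M)}.\tag{5}$$

**(T3)** [19, Chapter 4] The unit sphere of $\mathbb C^M$ has a $t$-net of size at most $(1+2/t)^{2M}$. The norm of a matrix $A$ is at most $2\max\|Au\|$ over a $1/2$-net. If $A$ is Hermitian, it is at most $2\max|\langle u,Au\rangle|$ over a $1/4$-net.

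### A.2 Anchors

An *anchor list* $\mathcal A$ consists of $P$ points of $\Lambda$, with repetitions allowed. Given $\phi$ and $\mathcal A$, let $\Pi_j$ project onto the span of $\{\psi_{j-1}(\theta):\theta\in\mathcal A\}$. Put $\gamma_j=\|\Pi_jH_j\Pi_j\|\le1$.

We fix three finite sets of inputs.

- $\mathcal I_1$ is a $1/4$-net of the unit sphere, as in (T3).
- $\mathcal I_2$ is obtained by splitting the coordinates into $d$ blocks of size at most $2D/d$ and taking a $1/2$-net of the unit sphere of each block.
- $\mathcal I_3$ is the net of the simple set $\mathcal S$.

**Lemma A.1 (Small Compressions).** *It is likely that, for every anchor list,*

$$\sum_j\gamma_j^2\le C\quad(\phi\in\mathcal I_1),\qquad\sum_j\gamma_j\le C\quad(\phi\in\mathcal I_2),\qquad\sum_j\gamma_j\le\varepsilon/4\quad(\phi\in\mathcal I_3).$$

*Proof.* For a fixed unit vector $u$, the function $\langle u,H_ju\rangle$ of $V_j$ is centered and $2$-Lipschitz. Integrating (T1) gives $\mathbb E\exp(D\langle u,H_ju\rangle^2/96)\le3$. The projector $\Pi_j$ depends only on $V_1,\dots,V_{j-1}$, so (T3) gives

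$$\mathbb E\big[e^{D\gamma_j^2/384}\mid V_1,\dots,V_{j-1}\big]\le3\cdot81^P.\tag{6}$$

Iterate (6), apply Markov's inequality, and take a union bound over the inputs and the $D^{dP}$ lists. It is then likely that, for each $a$ and all $\phi\in\mathcal I_a$,

$$\sum_j\gamma_j^2\le C\,\frac{\log|\mathcal I_a|+Pd\log D}{D}.$$

For $a=1,2,3$ the right side is at most $C$, $C/d$ and $CPd\log D/D$, respectively. Cauchy–Schwarz gives the last two claims, since $d\sqrt{P\log D/D}=o(\varepsilon)$. ∎

**Lemma A.2 (Comparison of Gram Matrices).** *Let $G_j$ be the Gram matrix of the vectors $\psi_j(\theta)$, $\theta\in\mathcal A$. Let $G_j^0$ be that of the vectors $\bigotimes_{l\le j}v(\theta_l)$. Then*

$$\prod_{i\le j}(1-\gamma_i)\,G_j^0\preceq G_j\preceq\prod_{i\le j}(1+\gamma_i)\,G_j^0.$$

*Proof.* For complex coefficients $z_\theta$ put $y_i=\sum_{\theta\in\mathcal A}z_\theta\,\psi_i(\theta)\otimes\bigotimes_{i<l\le j}v(\theta_l)$. Then $y_i=(J_i\otimes I)y_{i-1}$, and $y_{i-1}$ lies in the range of $\Pi_i\otimes I$. By (4),

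$$\big|\|y_i\|^2-\|y_{i-1}\|^2\big|\le\gamma_i\|y_{i-1}\|^2.$$

Iterate from $i=1$ to $j$. ∎

**Proof of Theorem 4.1(a).** First let $\phi\in\mathcal I_3$ and $\theta\in\Lambda$. Choose a list containing $\theta,\theta+\pi e_1,\dots,\theta+\pi e_d$. The corresponding $d+1$ product vectors are orthonormal. By Lemmas A.1 and A.2, the Gram matrix of $\psi,\xi_1,\dots,\xi_d$ is within $\varepsilon/2$ of $I$.

Passing to arbitrary $\phi\in\mathcal S$ and $\theta\in\Theta$ moves each vector by $O(d/D)$. It therefore moves the Gram matrix by $O(d^2/D)\le\varepsilon/2$. Now apply (3). The same argument with two distinct points of $\{0,\pi\}^d$ bounds their overlap. ∎

## Appendix B: Removing the Dependence on the Input

**Lemma B.1 (Concentration for Light Measures).** *Fix $\phi$, a measure $\nu$ and a matrix $A$. Let $V_j=V_j^0(\Pi_j\oplus W_j)$, where the unitaries $V_j^0$ and projectors $\Pi_j$ are fixed and the $W_j$ are independent Haar unitaries on the ranges of $Q_j=I-\Pi_j$. Assume each $Q_j$ is zero or has rank at least $D/2$. Call $\nu$ light if $\|Q_j\rho_{j-1}Q_j\|\le\lambda$ for every $j$. Then $\zeta=\|\Phi(\phi,\nu)-A\|_1$ satisfies*

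$$\Pr[\nu\text{ is light and }\zeta>2\mathbb E\zeta+\varepsilon]\le\exp(-D^{1.155}).$$

*Proof.* Let $V,V'$ be two possible tuples, and suppose $\nu$ is light for $V$. Put $\Delta_j=V_j-V_j'$, so that $\Delta_j=\Delta_jQ_j$. Telescope with $V$ in the earlier gates and $V'$ in the later ones. This gives

$$\|\psi_d(\theta)-\psi_d'(\theta)\|\le\sum_j\|\Delta_j\psi_{j-1}(\theta)\|.$$

By Cauchy–Schwarz,

$$|\zeta(V)-\zeta(V')|\le2\sum_j\sqrt{\operatorname{tr}(\Delta_jQ_j\rho_{j-1}Q_j\Delta_j^*)}\le2\sqrt{d\lambda}\,\Big(\sum_j\|\Delta_j\|_F^2\Big)^{1/2}.$$

Let $h(V)$ be the distance from $V$ to the set $\{\zeta\le2\mathbb E\zeta\}$, which has probability at least $1/2$. Applying (T1) to $-h$ gives $\mathbb Eh\le5/\sqrt D$. The event in the lemma forces $h\ge\varepsilon/(2\sqrt{d\lambda})$. By (T1), its probability is at most $C\exp(-cD\varepsilon^2/(d\lambda))$. Finally,

$$\frac{D\varepsilon^2}{d\lambda}\ge\frac13D^{9/10+1/3-3/40}\ge\frac13D^{1.158}.\qquad∎$$

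Since $Kd\log D\le2D^{1.15}\log D$, this estimate survives a union bound over $\exp(CKd\log D)$ cases.

Given a circuit $V$, an input $\phi$ and an anchor list $\mathcal A$, the *resampled circuit* has gates $V_j(\Pi_j\oplus W_j)$. Here the $\Pi_j$ are the anchor projectors and the $W_j$ are independent and Haar. Write $\mathbb E_{\mathcal A}$ for expectation over the $W_j$. Resampling preserves the anchor trajectories $(\psi_j(\theta))_{j\le d,\,\theta\in\mathcal A}$, and hence every $\Pi_j$ and $\gamma_j$.

For Haar $V$, the resampled law is exactly the conditional law of $V$ given these trajectories. Indeed, revealing the anchors at time $j$ reveals precisely $V_j\Pi_j$. The remainder of $V_j$ is a uniform isometry between the orthogonal complements, and later anchor states do not depend on it.

**Lemma B.2 (Resampling).** *It is likely that, for every $\phi\in\mathcal I_1\cup\mathcal I_3$ and every measure $\nu$, some anchor list $\mathcal A$ satisfies*

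$$\|\Phi(\phi,\nu)\|_1\le2\,\mathbb E_{\mathcal A}\|\Phi(\phi,\nu)\|_1+13\varepsilon.$$

*The measure may depend on the circuit. It is held fixed during resampling.*

*Proof.* Call $\nu'=K^{-1}\sum_{k\le K}\pm\delta_{\theta^k}$ *sparse*. For each input, anchor list and sparse measure, condition on the trajectories and apply Lemma B.1. By a union bound, it is likely that in all these cases

$$\nu'\text{ light}\quad\Longrightarrow\quad\|\Phi(\phi,\nu')\|_1\le2\,\mathbb E_{\mathcal A}\|\Phi(\phi,\nu')\|_1+\varepsilon.\tag{7}$$

Fix such a circuit, together with $\phi$ and $\nu$. By homogeneity we may assume that $|\nu|$ is a probability measure.

Draw $P$ anchors independently from $|\nu|$. Their empirical states $\hat\rho_j$ satisfy $\mathbb E\sum_{j<d}\|\hat\rho_j-\rho_j\|_F^2\le d/P$. Fix a list for which the sum is at most $d/P$. Since $Q_j\hat\rho_{j-1}Q_j=0$, we have $\|Q_j\rho_{j-1}Q_j\|\le\sqrt{d/P}$ for every $j$.

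Next draw $K$ points from $|\nu|$ and attach the signs of $\nu$. This gives a sparse $\nu'$, with average states $\rho_j'$. For any circuit,

$$\mathbb E_{\nu'}\|\Phi(\phi,\nu')-\Phi(\phi,\nu)\|_1\le\sqrt{D/K}\le\varepsilon.$$

By Markov's inequality, each of the following fails with probability at most $1/4$:

$$\|\Phi(\phi,\nu')-\Phi(\phi,\nu)\|_1\le4\varepsilon,\qquad\mathbb E_{\mathcal A}\|\Phi(\phi,\nu')-\Phi(\phi,\nu)\|_1\le4\varepsilon,\qquad\sum_{j<d}\|\rho_j'-\rho_j\|_F^2\le\frac{4d}K.$$

Choose $\nu'$ satisfying all three. The third makes $\nu'$ light. The first two and (7) then give the claim. ∎

The next lemma treats inputs adapted to the circuit. A comparison with one copy of $\bigotimes_jv(\theta_j)$ would lose $\prod_j(1+\gamma_j)$, which Lemma A.1 bounds only by $e^{C\sqrt d}$. A second copy cancels the first-order terms. Put

$$w_\theta=\bigotimes_{j\le d}v(\theta_j)^{\otimes2},\qquad\Sigma(\nu)=\sum_\theta\nu(\theta)\,w_\theta w_\theta^*.$$

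**Lemma B.3 (Two-Copy Comparison).** *For every circuit, input, anchor list and measure,*

$$\mathbb E_{\mathcal A}\|\Phi(\phi,\nu)\|_1\le\prod_j(1+2\gamma_j^2)\,\|\Sigma(\nu)\|_1.$$

*Proof.* All gates in this proof are the resampled ones. Define

$$X_j=\sum_\theta\nu(\theta)\,\psi_j(\theta)\psi_j(\theta)^*\otimes\bigotimes_{l>j}\big(v(\theta_l)v(\theta_l)^*\big)^{\otimes2}.$$

Then $\|X_0\|_1=\|\Sigma(\nu)\|_1$ and $X_d=\Phi(\phi,\nu)$. Condition on the first $j-1$ gates and write $X=X_{j-1}$.

The mean of $H_j$ is $\bar H=\Pi_jH_j\Pi_j+\tau Q_j$, where $\tau=-\operatorname{tr}(\Pi_jH_j)/\operatorname{rank}Q_j$. Since $\operatorname{rank}\Pi_j\le D/2$, we have $\|\bar H\|\le\gamma_j$.

Let $Y_1,Y_2$ act on the two copies of $v(\theta_j)$, and let $\operatorname{tr}_2$ trace out the second copy. Put $X'=\operatorname{tr}_2X$ and $B=I-\frac12\bar HY_2$. The last identity in (4) gives

$$\operatorname{tr}_2(BXB)=X'+\tfrac14\bar HX'\bar H.$$

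With $J_j$ acting on the system and the first copy, it follows that

$$X_j=J_jX'J_j^*=\operatorname{tr}_2(J_jBXBJ_j^*)-\tfrac14J_j\bar HX'\bar HJ_j^*.$$

Since $\|J_j\|^2=2$, the last term has trace norm at most $\frac12\gamma_j^2\|X\|_1$. The first term has trace norm at most $\operatorname{tr}(|X|BJ_j^*J_jB)$. The mean of $BJ_j^*J_jB$ is

$$B(I+\bar HY_1)B=I+\bar H(Y_1-Y_2)+\bar H^2\big(\tfrac14-Y_1Y_2\big)+\tfrac14\bar H^3Y_1.$$

The operator $X$ commutes with the swap of the two copies, and so does $|X|$. The term linear in $\bar H$ therefore contributes zero. The higher-order terms contribute at most $\frac32\gamma_j^2\|X\|_1$. Thus the conditional mean of $\|X_j\|_1$ is at most $(1+2\gamma_j^2)\|X\|_1$. Iterating proves the lemma. ∎

Combine Lemmas A.1, B.2 and B.3 on the net $\mathcal I_1$, and apply (T3). For every measure $\nu$ and every Hermitian contraction $O$,

$$\Big\|\sum_\theta\nu(\theta)\,U_\theta^*OU_\theta\Big\|\le C\|\Sigma(\nu)\|_1+C\varepsilon.\tag{8}$$

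For simple inputs we compare instead with a fresh circuit. Let $\Psi(\nu)$ be the mean of $\|\Phi(\phi,\nu)\|_1$ over independent Haar gates, with $\nu$ fixed. By invariance it does not depend on $\phi$.

**Lemma B.4 (Simple Inputs).** *If $\sum_j\gamma_j\le\varepsilon/4$, then $\mathbb E_{\mathcal A}\|\Phi(\phi,\nu)\|_1\le\Psi(\nu)+2\varepsilon$.*

*Proof.* Fix a subspace $E$ of dimension at most $P$, and let $\mathbb G$ be the group of unitaries fixing $E$ pointwise. A *reflection* here means a traceless Hermitian unitary. Write $\gamma(H)$ for the norm of its compression to $E$.

Every reflection $H$ is within $2\gamma(H)$ of a reflection with zero compression. This is trivial if $\gamma(H)=1$. Otherwise use the two-subspace decomposition [20]. Take orthonormal eigenvectors $u_a$ of the compression, with eigenvalues $b_a$. The planes $\operatorname{span}\{u_a,Hu_a\}$ are orthogonal and invariant, and on each of them $H$ has matrix

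$$\begin{pmatrix}b_a&\sqrt{1-b_a^2}\\ \sqrt{1-b_a^2}&-b_a\end{pmatrix}.$$

Replacing every $b_a$ by zero proves the claim.

Reflections with zero compression form one orbit under conjugation by $\mathbb G$. Indeed, each exchanges $E$ with an orthogonal copy of $E$ and is traceless on the remaining space.

It follows that two $\mathbb G$-invariant laws on reflections can be coupled so that

$$\|H-H'\|\le2\gamma(H)+2\gamma(H').$$

To do so, draw $H,H'$ independently, conjugate $H'$ by an element of $\mathbb G$ that achieves this bound, and then conjugate both by a common Haar element of $\mathbb G$.

Now put $T_j=V_j\cdots V_1$ and $\hat H_j=T_{j-1}^*H_jT_{j-1}$, so that

$$U_\theta=T_d\,e^{-i\theta_d\hat H_d/2}\cdots e^{-i\theta_1\hat H_1/2}.$$

Hence $\|\Phi\|_1$ depends only on the $\hat H_j$. Replacing them by reflections $\hat H_j'$ changes it by at most $2\sum_j\|\hat H_j-\hat H_j'\|$. For a Haar circuit the $\hat H_j$ are independent uniform reflections.

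In the resampled circuit, the conditional law of $\hat H_j$ given the past is $\mathbb G$-invariant for $E=T_{j-1}^*\operatorname{ran}\Pi_j$, and $\gamma(\hat H_j)=\gamma_j$. Successively couple each $\hat H_j$ to a uniform reflection $\hat H_j'$ that is independent of the past. By (6), $\mathbb E\gamma(\hat H_j')\le C\sqrt{P/D}$. The expected change in $\|\Phi\|_1$ is therefore at most $4\sum_j\gamma_j+Cd\sqrt{P/D}\le2\varepsilon$. ∎

## Appendix C: Covering the Active Parameters

For a set $I$ of coordinates, define the pseudometric

$$\operatorname{dist}_I(\theta,\theta')=\Big(\sum_{j\in I}\sin^2\tfrac{\theta_j-\theta_j'}2\Big)^{1/2}.$$

We omit $I$ when it contains all coordinates. Put $r=2\sqrt{\log D}$. Two points are *near on $I$* if $\operatorname{dist}_I<r$, and *far on $I$* otherwise.

**Lemma C.1 (Few Active Regions).** *Outside the exceptional event of Lemma A.1 and one further event of probability at most $e^{-P}$, the following holds. For every state $\rho$ and Hermitian contraction $O$, the set*

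$$\big\{\theta\in\Lambda:\ |\operatorname{tr}(OU_\theta\rho U_\theta^*)-\operatorname{tr}O/D|>8\varepsilon\big\}$$

*is covered by at most $D^2$ balls of radius $3r$.*

*Proof.* A *configuration* consists of a time $t$ and $K$ grid points, divided into groups of size $P$, such that:

- distinct points in the same group are far on $[1,t]$;
- any two distinct points are far on $(t,d]$.

We show that averaging over a configuration randomizes every input, and that every large separated set contains a configuration.

*Step 1: the prefixes spread the state.* Take one group as the anchor list and let $j\ge t$. The off-diagonal entries of $G_j^0$ have modulus at most $e^{-r^2/2}=D^{-2}$, so $\|G_j^0\|\le2$.

For a unit coefficient vector $z$, let $T$ be the linear map $\phi\mapsto\sum_\theta z_\theta\psi_j(\theta)$. Lemmas A.1 and A.2 give $\|T\phi\|\le C$ on $\mathcal I_2$. By (T3), $T$ has norm at most $C$ on each of the $d$ coordinate blocks, so $\|T\|^2\le Cd$.

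As $z$ was arbitrary, $\|\sum_\theta\psi_j(\theta)\psi_j(\theta)^*\|\le Cd$ for every unit input. Averaging over the groups, the uniform measure $\nu$ on the configuration satisfies

$$\|\rho_j\|\le Cd/P\le\lambda\qquad(j\ge t).\tag{9}$$

*Step 2: the suffixes randomize it.* Let $H$ be a uniform reflection and $\mathsf S$ the swap operator. Invariance and two trace computations give $\mathbb EH=0$ and $\mathbb E[H\otimes H]=(D\mathsf S-I)/(D^2-1)$. For unit vectors $a,b$ it follows that

$$\mathbb E|\langle a,e^{isH}b\rangle|^2-\frac1D=\Big(\cos^2s-\frac{\sin^2s}{D^2-1}\Big)\Big(|\langle a,b\rangle|^2-\frac1D\Big).$$

The first factor on the right has modulus at most $\exp(-\frac12\sin^2s)$. Fix $\phi$ and a configuration, and condition on $V_1,\dots,V_t$. Apply the identity at each later gate to each pair of points. This gives

$$\mathbb E\|\Phi(\phi,\nu)-I/D\|_F^2\le1/K+e^{-r^2/2}\le2/K.$$

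Hence $\mathbb E\|\Phi(\phi,\nu)-I/D\|_1\le\sqrt2\,\varepsilon$.

Apply Lemma B.1 with $Q_j=0$ for $j\le t$ and $Q_j=I$ for $j>t$. Take a union bound over $\mathcal I_1$ and all configurations. Lightness holds by (9), so $\|\Phi(\phi,\nu)-I/D\|_1\le4\varepsilon$ in all these cases. By (T3), every configuration and every Hermitian contraction $O$ satisfy

$$\Big\|\sum_\theta\nu(\theta)\,U_\theta^*OU_\theta-\frac{\operatorname{tr}O}DI\Big\|\le8\varepsilon.\tag{10}$$

*Step 3: finding a configuration.* Let $S\subset\Lambda$ have pairwise distances at least $3r$, and suppose $|S|>4KPd^2$. Put $\kappa=1/(2Pd)$. For $\theta\in S$, let $S_j(\theta)$ be the set of points of $S$ near $\theta$ on $[1,j]$. Its size falls from $|S|$ at $j=0$ to one at $j=d$.

Record for each $\theta$ the first time at which $|S_j(\theta)|\le\kappa|S|$. Some time $t$ is recorded by a subset $S'$ with $|S'|\ge|S|/d$.

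Suppose distinct $\theta,\theta'\in S'$ are both near a common point on $(t,d]$. Then $S_{t-1}(\theta)$ and $S_{t-1}(\theta')$ are disjoint, since otherwise

$$\operatorname{dist}(\theta,\theta')^2\le(2r)^2+1+(2r)^2<9r^2.$$

Each of these sets has more than $\kappa|S|$ elements. Hence at most $1/\kappa$ points of $S'$ are near any given point on $(t,d]$.

Now select points of $S'$ greedily, one group at a time. Exclude points near any earlier selection on $(t,d]$, and points near a member of the current group on $[1,t]$. At each stage the number excluded is at most

$$K/\kappa+P\kappa|S|<|S|/d.$$

So the selection can be continued until it forms a configuration.

Finally, by (10), no configuration lies in the set where $\operatorname{tr}(OU_\theta\rho U_\theta^*)-\operatorname{tr}O/D>8\varepsilon$. A maximal $3r$-separated subset of this set thus has at most $4KPd^2\le D^2/2$ points, and the balls around them cover it. The same argument applies to $-O$. ∎

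## Appendix D: Bounding Empirical Rademacher Complexity

**Proof of Theorem 4.1(b) and (c).** Assume the conclusions of Lemmas A.1, B.2 and C.1. For independent standard Gaussians $g_i$ put

$$\mathcal G=\frac1{\sqrt N}\,\mathbb E\max_{\theta\in\Lambda}\sum_{i\le N}g_if_\theta(x_i),$$

and let $\hat\theta(g)$ be a maximizer. We first treat $N\le N_0=nd^2$. In this range $\varepsilon\sqrt N\le\sqrt n$.

*Arbitrary encodings.* Subtracting $\operatorname{tr}O_{x_i}/D$ from $f_\theta(x_i)$ does not change $\mathcal G$. By Lemma C.1, all the centered functions have modulus at most $8\varepsilon$ outside a union $\Omega$ of at most $ND^2$ balls of radius $3r$. Define measures

$$\nu_i(\theta)=\mathbf 1\{\theta\in\Omega\}\,\mathbb E\big[g_i\mathbf 1\{\hat\theta=\theta\}\big].$$

The centered observables have norm at most two, so (8) gives

$$\sqrt N\,\mathcal G\le C\sum_i\|\Sigma(\nu_i)\|_1+C\varepsilon N.$$

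Consider one ball, with center $\theta^0$. On both qubits of site $j$ use the orthonormal basis $v(\theta_j^0),v(\theta_j^0+\pi)$, and call the second vector a *flip*. For $\theta$ in the ball, the number of flips in $w_\theta$ is a sum of independent Bernoulli variables with mean at most $18r^2=72\log D$. By the exponential Markov inequality, it exceeds $k=\lceil146\log D\rceil$ with probability at most $e^{144\log D-k}\le D^{-2}$. So $w_\theta$ is within $1/D$ of a fixed subspace of dimension at most $(2d+1)^k$.

The sum of these subspaces over all balls has dimension $M\le ND^2(2d+1)^k$, and hence $\log M\le Cn\log d$. Projecting each $w_\theta$ onto it changes each $\Sigma(\nu_i)$ by at most $2/D$ in trace norm. Apply (5) to the projection of $\mathbf 1\{\hat\theta\in\Omega\}w_{\hat\theta}$. We obtain

$$\mathcal G\le C\sqrt{n\log d}+C\varepsilon\sqrt N\le C\sqrt{n\log d}.$$

*Simple encodings.* Now put $\nu_i(\theta)=\mathbb E[g_i\mathbf 1\{\hat\theta=\theta\}]$ on all of $\Lambda$. Convexity in the input, the net $\mathcal I_3$, and Lemmas A.1, B.2 and B.4 give

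$$\sqrt N\,\mathcal G\le2\sum_i\Psi(\nu_i)+C\varepsilon N.$$

All the $\Psi(\nu_i)$ can be computed with one common input and one common fresh circuit. For each realization of that circuit, apply (5) with $M=D$ to its output at $\hat\theta$. This gives $\mathcal G\le C\sqrt n$.

*Larger samples.* For $N>N_0$, draw $N_0$ of the inputs uniformly with replacement. Write $\|\cdot\|_N$ and $\|\cdot\|_{N_0}$ for the two empirical $L_2$ norms. An average of $N_0$ i.i.d. variables in $[0,1]$ with mean $\mu$ is below $\mu/2$ with probability at most $e^{-N_0\mu/8}$. Apply this to $(f_\theta-f_{\theta'})^2/4$ and take a union bound over pairs. Some subsample then satisfies, for all $\theta,\theta'\in\Lambda$,

$$\|f_\theta-f_{\theta'}\|_N^2\le2\|f_\theta-f_{\theta'}\|_{N_0}^2+\beta^2,\qquad\beta^2=\frac{96\log|\Lambda|}{N_0}.$$

The Sudakov–Fernique inequality [19, Chapter 7] says that, among centered Gaussian processes, larger mean-square increments give a larger expected maximum. Compare with $\sqrt2$ times the subsample process plus independent $N(0,\beta^2)$ variables indexed by $\Lambda$. Then

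$$\mathcal G\le\sqrt2\,\mathcal G_{\rm sub}+\beta\sqrt{2\log|\Lambda|}\le\sqrt2\,\mathcal G_{\rm sub}+C\sqrt n.$$

Both bounds therefore hold for every $N$.

*Removing the grid.* Let $\theta^\circ$ be a nearest grid point to $\theta$. Since $|\partial_jf_\theta|\le1$, the functions $f_\theta-f_{\theta^\circ}$ are bounded by $u_0=2\pi d/D$. For $u\le u_0$ they have a uniform $u$-net of size at most $|\Lambda|(3u_0/u)^d$. Dudley's entropy integral [19, Chapter 8] bounds their contribution by

$$C\int_0^{u_0}\sqrt{d\log(3Du_0/u)}\,du\le Cu_0\sqrt{d\log D}\le C.$$

A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. This proves (b) and (c) without noise, with failure probability at most $3e^{-P}$.

*Noise.* A fixed pattern of Pauli errors multiplies each $V_j$ on the left and right by fixed unitaries. The resulting gates are again independent and Haar. There are at most $16^{nd}$ patterns, so the bounds hold for all patterns except with probability $3\cdot16^{nd}e^{-P}\le e^{-\sqrt D}$. The noisy model is an average of the corresponding noiseless models, with weights independent of $x$ and $\theta$. Its Rademacher complexity is at most the average of theirs. The error-free pattern includes the event used for (a), so the theorem follows. ∎

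## Appendix E: Lower Bound

**Proof of Theorem 4.2.** We prove a slightly more general statement. Suppose $\xi_1,\dots,\xi_M$ are output states for one input, and

$$\det\big(\operatorname{Re}\langle\xi_j,\xi_l\rangle\big)_{j,l}\ge\mu^M,\qquad\mu\ge16/M.$$

Put $k=\lfloor\log_2M\rfloor$. We construct a readout and a distribution with gap at least $\frac{\eta\mu}{16}\min\{1,\sqrt{k/N}\}$. By (3), the theorem is the case $M=d$, $\mu=m^{2/d}$.

Gram–Schmidt for the real inner product gives real-orthonormal vectors $u_j$ such that $s_j=\operatorname{Re}\langle u_j,\xi_j\rangle$ satisfies $\prod_js_j^2\ge\mu^M$. Bessel's inequality, applied to a vector and to $i$ times that vector, gives $\sum_ju_ju_j^*\preceq2I$. Let $J$ index the $2^k$ largest values of $s_j^2$. By the AM–GM inequality, their average is at least $\mu$.

For a bijection $b:J\to\{\pm1\}^k$, define the contractions

$$O_i=\tfrac12\sum_{j\in J}b_i(j)\,u_ju_j^*,\qquad i=1,\dots,k.$$

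If $b$ is uniformly random and $j\ne l$, then $\mathbb E\,b_i(j)b_i(l)=-1/(2^k-1)$. Therefore

$$\mathbb E\,b_i(j)\langle\xi_j,O_i\xi_j\rangle\ge\frac{s_j^2}2-\frac1{2^k-1}\ge\frac{s_j^2}2-\frac4M.$$

We can thus fix $b$ with

$$2^{-k}\sum_{j\in J}\sum_{i\le k}b_i(j)\langle\xi_j,O_i\xi_j\rangle\ge k\mu/4.\tag{11}$$

Let $x$ be uniform on $\{1,\dots,k\}$, with readout $O_x$, and let $y$ be an independent uniform sign. Every parameter has risk $1/2$. With $S_i$ the sum of the training labels at input $i$,

$$R(\theta)-\hat R_N(\theta)=\frac1{2N}\sum_iS_if_\theta(i).$$

Break ties at random. The signs of the $S_i$ are then uniform and independent of their absolute values. Choose the parameter producing the state $\xi_j$ for which $b(j)$ equals this sign vector. The noise term that is independent of $\theta$ has mean zero, so (11) shows that the gap is at least $\eta k\mu\,\mathbb E|S_1|/(8N)$.

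Put $a=N/k$. Then $\mathbb ES_1^2=a$ and $\mathbb ES_1^4\le a+3a^2$. Hölder's inequality gives

$$\mathbb E|S_1|\ge\frac a{\sqrt{1+3a}}\ge\frac12\min\{a,\sqrt a\},$$

which proves the statement. ∎

For the circuits of Theorem 4.1 with $d\ge n$, take $\phi\in\mathcal I_3$ and any $M=2^{\lfloor n/2\rfloor}\le P$ distinct points of $\{0,\pi\}^d$. Lemmas A.1 and A.2 allow $\mu=1/2$. The gap is then at least $c\eta\min\{1,\sqrt{n/N}\}$, which matches Theorem 4.1(c).
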